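# Generalizing Plans from Small Worlds to All Worlds in Networked Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-based value functions were introduced so that a plan made in a few small environments could be used in much larger ones. We prove that this works for highly connected *networks*. These are relational Markov decision processes whose worlds are all graphs of degree at most $D$, and in which each object reacts to its own action and to counts of neighboring states. Fix the numbers of local states and actions, the discount factor, and $\eta>0$. There is a constant number of training worlds, each with $O(D)$ objects, with the following property. If a class-based function with object and link terms is within $\varepsilon\le 1$ per object of the optimal value on these worlds, then its greedy policy loses $O(\varepsilon+\eta+1/D)$ per object in every world, of any size and topology. A decentralized policy with shared randomness achieves the same bound, and we compute one in polynomial time. The training size is optimal in $D$, as is the $1/D$ term for such policies. The algorithm rests on a second result: for tabular schemas of fixed arity whose worlds are restricted only by local degree constraints, the class-based linear program over all worlds has an exact formulation of polynomial size.

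## 1 Introduction

Planning is expensive, and its cost grows quickly with the number of objects under control. One would like to plan in small environments and keep the plan when the environment grows.

Consider the administrator of a computer network, who decides at each step which machines to restart. A machine's chance of failing depends on how many of its neighbors are faulty. The same local laws govern a test cluster and a data center. Having found a rule that works on test clusters, may the administrator trust it in the data center?

Guestrin, Koller, Gearhart and Kanodia [6] formalized such problems as *relational MDPs* (RMDPs). They approximate the value of a state by a sum of local terms shared by all objects of a class, and fit these terms by a linear program (LP) on sampled worlds. In their experiments the resulting plans succeeded in much larger worlds. Their theorem does not explain this success. It bounds the average value error on worlds drawn from the training distribution, under which large worlds are exponentially rare. Their algorithm also needs small induced width, and they leave highly connected problems open.

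The difficulty is that an optimal joint action solves a global combinatorial problem, such as maximum cut. A large world may contain obstructions that no small world contains. Compactness shows that some finite training set is representative, but gives no bound on the size of its members. For the related task of reproducing the neighborhood statistics of bounded-degree graphs, no computable bound exists [10].

We prove three results.

1. **Small worlds suffice (Theorem 3.1).** Take a network of degree at most $D$, with fixed local state and action sets, in which an object's transition and reward do not depend on its neighbors' current actions. A value function with object and link terms that is accurate on certain worlds of $O(D)$ objects is accurate on all worlds, and its greedy policy is near-optimal. Apart from horizon factors, the price is an arbitrarily small constant plus a term of order $1/D$.

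2. **The LP over all worlds is tractable (Theorem 4.2).** Its infinitely many constraints have an exact description of size polynomial in the model's tables, whatever the induced width. Here actions may affect neighbors directly. We require fixed arity and a family of worlds defined by local degree constraints.

3. **A generalized plan can be computed (Theorem 4.3).** In the setting of the first result, a polynomial-time algorithm returns one decentralized policy and a bound on its loss in every world. That bound is controlled by the best error achievable on small worlds.

We assume nothing about the values of large worlds. We also need no weak coupling, no smoothness of the dynamics in the counts, and no distribution over test worlds.

## 2 Relational MDPs and Class-Based Value Functions

### 2.1 Schemas and worlds

A *schema* lists classes and relations. Each class has finite sets of states and actions. Each relation has between $2$ and $p$ typed argument positions and a finite set of link states. Each class also has a finite list of permitted *degree vectors*, which record how often an object occupies each position of each relation.

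A *world* $\omega$ consists of $n\ge1$ objects and a set of *links*. A link belongs to a relation and is a tuple of distinct objects of the appropriate classes. No two links have the same set of members, and every object has a permitted degree vector. Every such structure is a world.

A state $s$ assigns a state to each object and link. A joint action $a$ assigns an action to each object. We call $(\omega,s,a)$ a *configuration*.

A *port* is one position of one link, and belongs to the object in that position. Its *label* records the relation, the position, the link state, and the states and actions of the link's members. The *profile* $\tau$ of an object consists of its class, state and action, and the number $\tau(\ell)$ of its ports with each label $\ell$.

An object's reward and next-state distribution are functions of its profile, as with the count aggregator of [6]. A link's next-state distribution depends on its relation, its state, and its members' states and actions. Link states therefore allow relations to switch on and off over time. All next states are drawn independently.

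Rewards are summed over objects and discounted by $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The model is given by rational tables, with one row for each profile, and its *size* is the length of this description. For fixed classes, relations, states and actions, the number of rows is polynomial in the degree.

### 2.2 Value functions

A *class-based value function* has the form

$$V_w(s)=\sum_{\text{objects }o} w(x_o)+\sum_{\text{links }e} w\big(z_e,(x_o)_{o\in e}\big).$$

Here $x_o$ is the class and state of $o$, and $z_e$ is the relation and state of $e$. The same weights $w$ are used in all worlds. The *slack* of a configuration is

$$g_w(s,a)=V_w(s)-R(s,a)-\gamma\,\mathbb E[V_w(s')\mid s,a].$$

A *greedy* policy chooses an action of minimum slack. For any stationary policy $\pi$, telescoping gives

$$V_w(s)-V^\pi(s)=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^i g_w(s_i,a_i)\ \Big|\ s_0=s\Big].\tag{1}$$

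We measure accuracy per object. The *error* of $w$ on a set of worlds is the supremum of $|V_w(s)-V^*(s)|/n$ over those worlds and all their states. The *loss* of $\pi$ in a world is $\max_s\,(V^*(s)-V^\pi(s))/n$.

### 2.3 Networks

The *view* $\sigma$ of an object is its profile with all actions erased.

**Definition 2.1.** A *$(q,\alpha,D)$-network* is an RMDP with one class and one binary relation such that:

- there are at most $q$ object states, $q$ link states and $\alpha$ actions per object;
- the worlds are all oriented simple graphs of maximum degree at most $D$;
- an object's transition $P(\cdot\mid\sigma,b)$ and reward $R(\sigma,b)\in[0,1]$ depend only on its view $\sigma$ and its own action $b$.

Subclasses and other fixed attributes can be stored in the states, and the dynamics may ignore the orientation. A link's transition may still depend on the actions at both of its ends.

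A *rule* $\rho$ maps views to distributions over actions. A *local policy* is a distribution over rules. At each step one rule is drawn using a shared random seed, and every object independently samples its action from that rule. No communication is needed.

## 3 Generalizing from Small Worlds

### 3.1 The generalization theorem

**Theorem 3.1.** *There are an absolute constant $c$ and a computable $C=C(q,\alpha,\eta)$, for $0<\eta\le1$, such that every $(q,\alpha,D)$-network has a set $\mathcal D$ of at most $C$ worlds, each with at most $CD$ objects, with the following property. Let $w$ have error $\varepsilon\le1$ on $\mathcal D$, and put*

$$\delta=\varepsilon+H\Big(\eta+\frac{\ln(3\alpha)}{D}\Big).$$

*Then:*

*(a) $w$ has error at most $cH\delta$ on all worlds;*

*(b) every greedy policy for $w$ has loss at most $cH\delta$ in every world;*

*(c) a single local policy has loss at most $cH\delta$ in every world.*

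**Proof:** See Appendix A. ∎

Values per object lie in $[0,H]$, so $\delta$ measures the loss relative to the full range. The constant $C$ does not depend on $D$, $\gamma$ or the tables.

The proof builds a small copy of any given large world. The copy has nearly the same statistics but is wired at random. We take an optimal action in the copy and record how often each type of object takes each action. These frequencies define a rule for the large world.

One would expect this imitation to lose order $D^{-1/2}$, which is what global optimization gains over independent choices on a random graph [3]. We obtain $1/D$ by a reflection argument. Let $y$ count the pairs of actions across links under the optimal action, and let $\bar y$ be their expectation under independent choices. Random wiring makes $2y-\bar y$ almost nonnegative, so this vector almost describes a *second* small configuration. The slack of $y$ is nearly zero, and the slack of $2y-\bar y$ is nearly nonnegative. By linearity, the slack of $\bar y$ cannot be large.

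For values and greedy policies, the $1/D$ term can be removed if we give up computability of the constant.

**Corollary 3.2.** *Parts (a) and (b) of Theorem 3.1 hold with $\delta=\varepsilon+H\eta$ for every $D$, with a constant $C(q,\alpha,\eta)$ that we do not claim to be computable.*

**Proof:** See Appendix B. ∎

### 3.2 Limits of the theorem

**Example 3.3 (Training worlds need more than $D$ objects).** Take one state and one action, and give reward $1$ exactly to the objects of degree $D$. Then $w=0$ has error $0$ on all worlds with at most $D$ objects. It has error $H$ on a $D$-regular world. ∎

**Example 3.4 (Local policies must lose order $1/D$).** Let $D\ge2$. The states are three colors and a blank, and the actions are the colors. An object of degree at most two takes the color it chooses, and any other object becomes blank. An object's reward is $1-k/D$, where $k$ is the number of neighbors sharing its color ($k=0$ if it is blank).

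Graphs of degree at most two are 3-colorable. Hence $V^*$ equals $Hn$ minus $2/D$ times the current number of monochromatic links, and is exactly class-based. On a blank directed cycle all views coincide. A local policy then makes each link monochromatic with probability at least $1/3$, and loses at least $2\gamma/(3D)$. ∎

**Example 3.5 (Part (c) needs the restriction on actions).** Take one state and two actions. Give an object reward $1$ if at least half of its neighbors take the opposite action, and $0$ otherwise. A maximum cut rewards every object, so $V^*=Hn$.

Let $D$ be even, and consider a world in which all in-degrees and out-degrees are $D/2$. Given the shared seed, a local policy produces i.i.d. actions. Let $A$ and $B$ be the probabilities of being rewarded after taking the more likely and the less likely action, respectively. Then $A\le B$ and $A+B=1+\Pr[\text{tie}]\le3/2$. The expected reward is at most $3/4$, so the loss is at least $H/4$ for every even $D$. ∎

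## 4 Finding Generalized Solutions

Even a world with $O(D)$ objects has exponentially many states. We now show that the training worlds need not be solved, or even constructed.

### 4.1 The LP over all worlds

The generalized LP of [6, Eqs. (6)–(7)] minimizes a linear function of $w$ subject to

$$g_w(s,a)\ge0\quad\text{in every configuration of every world.}\tag{2}$$

For one given world, checking these constraints is coNP-hard. To see this, take two states and $\gamma=0$, and reward an object by its number of neighbors in the other state. Then $V_w=kn$ is feasible exactly when the maximum cut is at most $kn/2$, and maximum cut is NP-hard even for degree three. Imposing the constraints on all worlds removes this difficulty.

A *link profile* $\kappa$ consists of a relation, a link state, and a profile $\tau_i$ of the appropriate class for each position $i$. It determines the label $\ell_i(\kappa)$ of each port of the link.

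**Lemma 4.1.** *Let $f$ assign real numbers to profiles and link profiles. The inequality $\sum_o f(\tau_o)+\sum_e f(\kappa_e)\ge0$ holds in every configuration if and only if there are numbers $\lambda(\tau,\ell)$ with*

$$f(\kappa)\ge\sum_i\lambda\big(\tau_i,\ell_i(\kappa)\big)\quad\forall\kappa,\qquad f(\tau)+\sum_\ell\tau(\ell)\lambda(\tau,\ell)\ge0\quad\forall\tau.\tag{3}$$

**Proof:** Suppose (3) holds, and sum it over the links and objects of a configuration. Each port contributes its $\lambda$ once with each sign, which gives the inequality.

Suppose (3) has no solution. By Farkas' lemma there are $N_\tau,N_\kappa\ge0$ with $\sum_\tau N_\tau f(\tau)+\sum_\kappa N_\kappa f(\kappa)<0$ and

$$\sum_{\kappa,i:\ \tau_i=\tau,\ \ell_i(\kappa)=\ell}N_\kappa=\tau(\ell)N_\tau\qquad\forall\tau,\ell.\tag{4}$$

These equations have integer coefficients, so we may take the $N$'s to be integers. Create $N_\tau$ objects for each $\tau$ and $N_\kappa$ links for each $\kappa$. By (4), link positions can be assigned to objects so that every object and link has its intended profile.

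The result may have repeated members or repeated links, so we pass to a cover. Give the ports $(e,i)$ distinct powers of two $h(e,i)$, and choose $k>2\max h$. Make $k$ copies of each object and link, indexed modulo $k$. Put into position $i$ of copy $j$ of $e$ the copy $j+h(e,i)$ of its original $i$th member.

All profiles are preserved, and each link now has distinct members. If two links shared two objects, two nonzero differences of $h$-values would be equal. Such a difference determines both powers of two, so the links would coincide. We have thus built a configuration in which the sum is negative. ∎

**Theorem 4.2.** *For RMDPs as in Section 2.1 with fixed maximum arity $p$, the set of $w$ satisfying (2) is the projection of a polyhedron that can be constructed in time polynomial in the size of the RMDP. Any given rational linear objective can therefore be optimized over (2) exactly in polynomial time.*

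**Proof:** The members of a link are distinct and move independently. Hence the link's expected weight at the next step is determined by its link profile. It follows that

$$g_w=\sum_o f_w(\tau_o)+\sum_e f_w(\kappa_e),\tag{5}$$

where $f_w$ is affine in $w$, with coefficients computable in polynomial time. There are polynomially many link profiles. By Lemma 4.1, system (3) for $f_w$ is the required polyhedron in $(w,\lambda)$. ∎

### 4.2 Computing a certified policy

**Theorem 4.3.** *Given a $(q,\alpha,D)$-network and a rational $0<\eta\le1$, one can compute a local policy $\pi$, weights $w$ and a number $\beta$ such that, in every world, the loss of $\pi$ and the error of $w$ are at most $H\beta$. Moreover,*

$$\beta\le c\Big(\varepsilon^*+H\eta+\frac{H\ln(3\alpha)}{D}\Big),$$

*where $c$ is absolute and $\varepsilon^*$ is the infimum of the errors of class-based functions on worlds with at most $CD$ objects. The running time is $C(q,\alpha,\eta)$ times a polynomial in the size of the network.*

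**Proof:** Theorem A.1 provides a list $\Pi$ of at most $C$ local policies. For each $\pi\in\Pi$, minimize $\beta$ over $(w,\beta)$ subject to (2) and

$$\beta n-\mathbb E_{a\sim\pi(s)}\,g_w(s,a)\ge0\quad\text{in every world and state.}\tag{6}$$

By (5), the left side of (6) is a sum of object and link terms. These depend only on views and link states, and are affine in $(w,\beta)$. Lemma 4.1, applied to the schema with a single action, turns (6) into polynomially many linear constraints. Solve all these LPs and return the best solution. By (1), (2) and (6),

$$V^\pi\le V^*\le V_w\le V^\pi+H\beta n.$$

It remains to bound $\beta$. The choice $V_w=Hn$, $\beta=1$ is always feasible, so assume $\varepsilon^*<1$. Take any $w$ with error $\varepsilon\le1$ on worlds with at most $CD$ objects. Theorem A.1 gives $g_w\ge-c_0\delta n$ everywhere, and $\mathbb E_\pi g_w\le c_0\delta n$ everywhere for some $\pi\in\Pi$. Adding $Hc_0\delta$ to every object weight raises every slack by $c_0\delta n$. Thus $\beta=2c_0\delta$ is feasible. Let $\varepsilon$ decrease to $\varepsilon^*$. ∎

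The certificate $H\beta$ is valid without any accuracy assumption. The algorithm also tests the representation: a value of $\beta$ well above the two additive terms shows that every class-based function already fails on a small world.

## 5 Discussion and Conclusions

In a highly connected network, accuracy on worlds a constant factor larger than one neighborhood gives a plan for every world. Computing that plan requires no bound on induced width, and executing it requires no coordination step. One motivation in [6] for generalizing value functions was that multiagent problems may lack compact policies. Theorem 3.1(c) shows that, in networks, accurate object and link terms imply a compact policy up to order $1/D$.

Several lines of work address related questions. The factored LP of [7] is exponential in induced width. Kveton and Hauskrecht [8] avoid this cost by replacing its constraints with sufficient local conditions. Lemma 4.1 shows that suitable local conditions are also necessary once all worlds are considered. Sanner and Boutilier [14] obtain bounds independent of domain size for first-order MDPs, using first-order reasoning to handle the constraints. Marwitz *et al.* [11] plan in time polynomial in the number of objects when these fall into indistinguishable groups.

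For networked systems, Qu, Wierman and Li [13] approximate stationary points within a class of localized policies. Mondal, Aggarwal and Ukkusuri [12] prove that local policies are near-optimal under mean-field interaction, and Schmidt and Cui [15] study control through local limits of sparse graphs. Our guarantee is conditional on small-world accuracy, but it compares with the centralized optimum and holds uniformly over all graphs of the given degree. We know of no earlier guarantee of this kind.

Several of our tools are standard. Equations like (4) appear in the study of cardinality constraints [9]. Realizing locally consistent counts by graph covers is familiar from coding theory [17]. Our random wiring is a version of the configuration model [1]. The deduction of a rounding rule from accuracy on all instances is close in spirit to the LP theory of valued constraint satisfaction [16]. Appendix B uses the compactness argument of Alon (see [10]) in its local-global form [5]. The LP approach itself goes back to Schweitzer and Seidmann and was analyzed in [4].

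The results have limits. The constant $C$ is very large, and errors are measured per object. The training set contains dense worlds, so accuracy there forces link weights of order $H/D$. We do not claim that this accuracy is achievable in every domain. Theorem 3.1 does not cover terms on three or more objects, global objects of unbounded degree, or actions that act directly on neighboring objects. In particular, it does not cover the Freecraft models of [6]. Whether parts (a) and (b) extend to such models with a computable training size remains open.

## References

[1] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combinatorics*, 1980.

[2] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Annals of Probability*, 2017.

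[4] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

[5] H. Hatami, L. Lovász, and B. Szegedy. Limits of locally-globally convergent graph sequences. *Geometric and Functional Analysis*, 2014.

[6] C. Guestrin, D. Koller, C. Gearhart, and N. Kanodia. Generalizing plans to new environments in relational MDPs. In *IJCAI*, 2003.

[7] C. Guestrin, D. Koller, and R. Parr. Multiagent planning with factored MDPs. In *NIPS*, 2001.

[8] B. Kveton and M. Hauskrecht. Partitioned linear programming approximations for MDPs. In *UAI*, 2008.

[9] M. Lenzerini and P. Nobili. On the satisfiability of dependency constraints in entity-relationship schemata. *Information Systems*, 1990.

[10] C. Lyons, G. Terlov, and Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215, 2025.

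[11] F. A. Marwitz, T. Braun, R. Möller, and M. Gehrke. Lifted forward planning in relational factored Markov decision processes with concurrent actions. In *AAMAS*, 2026.

[12] W. U. Mondal, V. Aggarwal, and S. Ukkusuri. On the near-optimality of local policies in large cooperative multi-agent reinforcement learning. arXiv:2209.03491, 2022.

[13] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.

[14] S. Sanner and C. Boutilier. Approximate linear programming for first-order MDPs. In *UAI*, 2005.

[15] T. Schmidt and K. Cui. Mean-field control on sparse graphs: From local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.

[16] J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *FOCS*, 2012.

[17] P. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078, 2005.

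## A Proof of Theorem 3.1

**Notation:**

- $O(\cdot)$ hides absolute constants. $O_*(\cdot)$ hides computable constants depending only on $q,\alpha,\eta$.
- $\Lambda=\ln(3\alpha)$ and $m=\lceil q^2/\eta\rceil$.
- A port label $\ell$ now consists of a direction, a link state and the neighbor's state. There are at most $2q^2$ labels. A view consists of the object's state and the counts $\sigma(\ell)$.
- The *type* $t$ of a view consists of its state and all the integers $\lfloor mP(x\mid\sigma,b)\rfloor$, $\lfloor mR(\sigma,b)\rfloor$ and $\lfloor m\sigma(\ell)/D\rfloor$. There are $O_*(1)$ types. All rules below depend only on types.
- The *pattern* of a link is $(t,b,z,t',b')$: the type and action of its tail, its own state, and the type and action of its head. Its *shape* is $(t,z,t')$.
- The *tally* of a configuration is $v=(u,y)$, where $u$ counts objects by type and action, and $y$ counts links by pattern. We use the norm $\|v\|=\|u\|_1+\|y\|_1/D$, so that $\|v\|\le 3n/2$.
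- The *state tally* of $(\omega,s)$ counts objects by type and links by shape, with the same norm.
- $v_\rho$ is the expected tally when objects act independently according to the rule $\rho$. It is a linear, norm-preserving function of the state tally.
- $M=C_0D$. The integer $C_0(q,\alpha,\eta)$ is chosen last, so that each of the finitely many $O_*(D)$ terms below is at most $\eta M/2$ and (11) holds. No hidden constant depends on $C_0$.

We prove the following statement about slacks.

**Theorem A.1.** *There are an absolute constant $c_0$, a set $\mathcal D$ of $O_*(1)$ worlds with at most $5M$ objects each, and a list $\Pi$ of $O_*(1)$ local policies, with the following property. If $w$ has error at most $\varepsilon\le1$ on $\mathcal D$, and $\delta=\varepsilon+H(\eta+\Lambda/D)$, then*

$$g_w(s,a)\ge-c_0\delta n\quad\text{in every configuration,}\tag{7}$$

*and some $\pi\in\Pi$ satisfies*

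$$\mathbb E_{a\sim\pi(s)}\,g_w(s,a)\le c_0\delta n\quad\text{in every world and state.}\tag{8}$$

*As distributions over rules on types, the members of $\Pi$ are computable from $q,\alpha,\eta$.*

Theorem 3.1 follows at once. A greedy policy also satisfies (8). So (1), (7) and (8) give, for both the greedy and the local policy,

$$V_w-c_0H\delta n\le V^\pi\le V^*\le V_w+c_0H\delta n.$$

We first prove three lemmas about tallies. None of them involves $w$.

### A.1 Assembling small worlds

A *pool* is a collection of $M$ objects, each with a prescribed view and action. An object with view $\sigma$ has $\sigma(\ell)$ unattached ports with label $\ell$. The *group* $(t,b,\ell)$ consists of the ports with label $\ell$ at objects of type $t$ and action $b$.

A link of a given pattern needs a port from each of two specified groups. These groups are distinct, because their directions differ. Thus any real vector $y$ of pattern counts creates a *demand* on each group, linear in $y$. The *mismatch* of $y$ is the sum, over groups, of the absolute difference between demand and group size.

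**Lemma A.2 (Assembly).** *Let a pool have object counts $u$, and let $y\ge0$ have mismatch $\Delta\le MD$. Then some configuration with at most $5M$ objects has tally within $7\Delta/D+O_*(D)$ of $(u,y)$.*

**Proof:** The construction has three steps.

*Trimming.* Round $y$ down to integers. While some demand exceeds the size of its group, delete a link that uses this group. There are at most $\Delta$ deletions. Afterwards at most $3\Delta+O_*(1)$ ports are not demanded. Let $k_j$ be the remaining number of links of pattern $j$.

*Wiring.* Order the ports of each group uniformly at random, independently across groups. Hand them out in this order to the link ends that need them, taken in a fixed order. Call a link *bad* if it is a loop or joins the same two objects as another link.

Both groups of pattern $j$ have at least $k_j$ ports, and an object has at most $D$ ports. A link of pattern $j$ is therefore a loop with probability at most $D/k_j$. Now take two distinct links of patterns $j,j'$, with $k_j\le k_{j'}$ and $k_{j'}\ge2$. Given the ports of the first, the second joins the same objects with probability at most

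$$2\big(D/(k_{j'}-1)\big)^2\le 8D^2/k_{j'}^2.$$

There are at most $k_{j'}^2$ such pairs for each $j,j'$, and only $O_*(1)$ pairs with $k_j=k_{j'}=1$. So the expected number of bad links is $O_*(D^2)$. By Markov's inequality, their number is $O_*(D^2)$ with probability at least $1/2$. Fix such an outcome and discard the bad links.

*Padding.* There remain $U\le3\Delta+O_*(D^2)$ unattached ports. For each state $x$, list the $U_x$ of them that call for a neighbor in state $x$, keeping the ports of each object consecutive. Create $\max(D,\lceil U_x/D\rceil)$ new objects in state $x$, with arbitrary actions. Attach the listed ports to these objects cyclically, using the direction and link state in each label.

No new object receives more than $D$ links, and no pool object meets the same new object twice. The result is a world in which every pool object has exactly its prescribed view.

We added at most $U/D+qD\le3\Delta/D+O_*(D)\le4M$ objects. We added $U$ links, and trimming and discarding changed $y$ by at most $\Delta+O_*(D^2)$ in $\ell_1$. Summing these changes gives the stated distance. ∎

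**Lemma A.3 (Shrinking).** *For every configuration with $n$ objects and tally $v$, some configuration with at most $5M$ objects has tally within $\eta M$ of $(M/n)v$.*

**Proof:** Associate a vector with each object. If the object has view $\sigma$, type $t$ and action $b$, the vector has entry $1$ at $(t,b)$, entries $\sigma(\ell)/D$ at $(t,b,\ell)$, and zeros elsewhere. These vectors have dimension $O_*(1)$ and $\ell_1$ norm at most $2$.

By Carathéodory's theorem, their average is a convex combination of $O_*(1)$ of them. Multiply the coefficients by $M$, round them to integers summing to $M$, and take that many copies of the corresponding objects.

Write $v=(u,y)$. The resulting pool has object counts within $O_*(1)$ of $(M/n)u$. In the original configuration every demand equals the size of its group, so $(M/n)y$ has mismatch $O_*(D)$ for this pool. Apply Lemma A.2. ∎

### A.2 The reflection lemma

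**Lemma A.4 (Reflection).** *Suppose $D\ge8\Lambda$. For every world with $n$ objects and every state of it, there are a rule $\rho$ and two configurations with at most $5M$ objects each, with tallies $v_1$ and $v_2$, such that the joint action of the first configuration is optimal and*

$$\Big\|\frac Mn\,v_\rho-(2v_1-v_2)\Big\|=O(\eta+\Lambda/D)\,M.\tag{9}$$

**Proof:** *Step 1: a random copy.* Give all objects the same placeholder action. Form the pool and the scaled link counts as in Lemma A.3, and then trim and wire as in Lemma A.2. The groups are now indexed by pairs $G=(t,\ell)$.

Let $k_\chi$ be the number of links of shape $\chi$, including bad links. The vector $(k_\chi)$ is within $O_*(D)$ in $\ell_1$ of $M/n$ times the original shape counts. The wiring leaves $O_*(D)$ ports unused.

Consider any assignment $a$ of actions to the pool. Let $(u_a,y_a)$ be the resulting counts in the wired pool, still including bad links. For a nonempty group $G$, let $\mu_G$ be the distribution of the action at a uniformly random port of $G$. If shape $\chi$ uses the groups $G$ and $G'$, define

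$$\bar y_a(\chi,b,b')=k_\chi\,\mu_G(b)\,\mu_{G'}(b'),$$

which we take to be zero if $k_\chi=0$. We claim that, with probability greater than $1/2$,

$$\big\|(\bar y_a-2y_a)_+\big\|_1\le2M\Lambda\quad\text{for all }a.\tag{10}$$

Fix $a$ and a set $J$ of patterns. Put $Y=\sum_{j\in J}y_a(j)$ and $\bar Y=\sum_{j\in J}\bar y_a(j)$. Suppose first that the sequence of actions along the ordering of each group $G$ were i.i.d. from $\mu_G$. Then $Y$ would be a sum of independent indicators with mean $\bar Y$, and so

$$\mathbb E\exp(-Y)\le\exp\big(-(1-\exp(-1))\bar Y\big)\le\exp(-\bar Y/2).$$

Markov's inequality would give $\Pr[\bar Y-2Y\ge2M\Lambda]\le(3\alpha)^{-M}$.

The true distribution is this i.i.d. distribution, conditioned on each group having empirical distribution exactly $\mu_G$. We use a standard fact [2, Theorem 11.1.4]: if the probabilities of a distribution on at most $\alpha$ symbols are multiples of $1/k$, then $k$ independent draws reproduce it exactly with probability at least $(k+1)^{-\alpha}$. Conditioning therefore increases probabilities by a factor of at most $(MD+1)^{O_*(1)}$.

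There are $O_*(1)$ sets $J$ and at most $\alpha^M$ assignments. So (10) fails with probability at most

$$O_*(1)\,(MD+1)^{O_*(1)}\,3^{-M}<\tfrac12.\tag{11}$$

The last inequality holds for large $C_0$, because $D\le M$ and $M\ge C_0$. This proves the claim.

Fix a wiring that satisfies (10) and has $O_*(D^2)$ bad links. Discard these links and pad, as in Lemma A.2. Choose an optimal joint action in the resulting world and state. This is the first configuration. Let $a$ be the restriction of its action to the pool. Then

$$\|v_1-(u_a,y_a)\|=O_*(D).\tag{12}$$

*Step 2: the reflected configuration.* Now give the pool the actions $a$, so that its groups are the triples $(t,b,\ell)$. The mismatch of $y_a$ is the number of ports left unused by the wiring, which is $O_*(D)$.

The vector $\bar y_a$ has the same mismatch. Indeed, for $G=(t,\ell)$, the group $(t,b,\ell)$ has size $|G|\mu_G(b)$, and the demand on it is $\mu_G(b)$ times the number of used ports of $G$. By linearity, $2y_a-\bar y_a$ also has mismatch $O_*(D)$.

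Put $y^\circ=(2y_a-\bar y_a)_+$. By (10), it differs from $2y_a-\bar y_a$ by at most $2M\Lambda$ in $\ell_1$. Its mismatch is therefore at most $4M\Lambda+O_*(D)\le MD$. Lemma A.2 applied to $y^\circ$ gives the second configuration, with

$$\|v_2-(u_a,\,2y_a-\bar y_a)\|=O(\eta+\Lambda/D)\,M.$$

Together with (12), this yields

$$\|(2v_1-v_2)-(u_a,\bar y_a)\|=O(\eta+\Lambda/D)\,M.\tag{13}$$

*Step 3: the rule.* Let $\rho(t)$ be the empirical distribution of $a$ over the $M_t$ pool objects of type $t$. Choose it arbitrarily if $M_t=0$.

Consider a nonempty group $G=(t,\ell)$. Let $d_o$ be the number of ports with label $\ell$ at an object $o$ of type $t$, and let $\bar d$ be the average of these numbers. By the definition of types, $|d_o-\bar d|\le D/m$. Summing over objects of type $t$,

$$|G|\,\|\mu_G-\rho(t)\|_1=\sum_b\Big|\sum_{o:\,a_o=b}(d_o-\bar d)\Big|\le M_tD/m.$$

Replacing every $\mu_G$ by the corresponding $\rho(t)$ thus changes $\bar y_a$ by at most $2q^2MD/m\le2\eta MD$ in $\ell_1$. Also, $u_a(t,\cdot)=M_t\,\rho(t)$ exactly.

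Finally, replace $M_t$ and $k_\chi$ by $M/n$ times their values in the original world. This changes the tally by $O_*(1)$ in norm and produces $(M/n)v_\rho$. With (13), this proves (9). ∎

### A.3 Proof of Theorem A.1

**The training set.** Tallies divided by $n$ lie in a bounded set of dimension $O_*(1)$. Choose $O_*(1)$ configurations whose normalized tallies form an $\eta$-net of all normalized tallies. Likewise choose $O_*(1)$ world–state pairs whose normalized state tallies form an $\eta$-net. Let $\mathcal D$ contain:

- the worlds given by Lemma A.3 for the first net;
- the worlds given by Lemma A.4 for the second net, if $D\ge8\Lambda$;
- the world with a single object;
- the complete bipartite graph $K_{D,D}$, oriented from left to right.

This set does not depend on $w$. Now let $w$ have error at most $\varepsilon\le1$ on $\mathcal D$.

**The weights are bounded.** The one-object world gives $-\varepsilon\le w(x)\le H+\varepsilon$, so $|w(x)|\le2H$. In $K_{D,D}$, put the left objects in state $x$, the right objects in state $x'$, and all links in state $z$. Then

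$$-2\varepsilon\le w(x)+w(x')+D\,w(z,x,x')\le2H+2\varepsilon,$$

so $|w(z,x,x')|\le6H/D$. In (5), every object term is therefore at most $5H$ in absolute value, and every link term is at most $12H/D$.

In particular, $|g_w|\le11Hn$ in every world. If $D<8\Lambda$, then $\delta\ge H/8$, and (7) and (8) hold for every policy. Assume from now on that $D\ge8\Lambda$.

**The slack is almost linear in the tally.** Fix a representative view for each type, and replace every view in (5) by its representative. The result is a linear function $\Gamma(v)$ of the tally.

The replacement changes an object's reward by at most $\eta$, and its transition distribution by at most $q/m\le\eta$ in $\ell_1$. Hence each object term changes by at most $3H\eta$, and each link term by at most $12H\eta/D$. We obtain

$$|g_w-\Gamma(v)|\le9H\eta\,n,\qquad|\Gamma(v')|\le12H\|v'\|\ \text{ for every vector }v'.\tag{14}$$

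In a training world, $g_w(s,a)$ is within $2\varepsilon n$ of the slack of $V^*$. The latter is nonnegative, and is zero when $a$ is optimal. Training worlds have at most $5M$ objects, so their tallies satisfy

$$\Gamma(v)\ge-O(\varepsilon+H\eta)M\ \text{ always},\qquad \Gamma(v)\le O(\varepsilon+H\eta)M\ \text{ if the action is optimal}.\tag{15}$$

**Proof of (7).** Take any configuration, with tally $v$. By the first net and Lemma A.3, $(M/n)v$ is within $2\eta M$ of the tally of a configuration in a training world. Now (14) and (15) give $g_w\ge-O(\varepsilon+H\eta)\,n$.

**Proof of (8).** For a member of the second net, Lemma A.4, (14) and (15) give a rule $\rho$ with

$$\frac Mn\,\Gamma(v_\rho)\le2\Gamma(v_1)-\Gamma(v_2)+O(\delta)M\le O(\delta)M.$$

By the net property and (14), every world and state has a rule with $\Gamma(v_\rho)/n\le O(\delta)$.

Fix a set $\mathcal R$ of $O_*(1)$ rational rules such that every rule is within $\eta$ in $\ell_1$, at every type, of a member of $\mathcal R$. Moving to that member changes $v_\rho/n$ by at most $2\eta$. So we may take $\rho\in\mathcal R$.

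It remains to make the choice of rule independent of the world and state. Let $\mathcal P$ be the closure of the set of normalized state tallies. It is compact, and it is convex because a disjoint union of worlds is a world. For each $\rho$, the quantity $\Gamma(v_\rho)/n$ extends to a linear function on $\mathcal P$. At every point of $\mathcal P$, the minimum of these functions over $\mathcal R$ is at most $O(\delta)$. By the minimax theorem, there is one distribution $\nu$ on $\mathcal R$ with

$$\mathbb E_{\rho\sim\nu}\,\Gamma(v_\rho)/n\le O(\delta)\quad\text{throughout }\mathcal P.$$

Let $\Pi$ be a rational $\eta$-net, in $\ell_1$, of the distributions on $\mathcal R$. Replacing $\nu$ by a nearest member of $\Pi$ costs at most $18H\eta$. One more application of (14) gives (8). ∎

## B Proof of Corollary 3.2

If $D\ge\Lambda/\eta$, the corollary follows from Theorem 3.1 after doubling $c$. Only finitely many smaller values of $D$ remain.

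For each of these, use the views themselves as types. The slack is then exactly a linear function $\Gamma$ of the tally. With each world and state, associate the set of normalized tallies obtained from all joint actions. These sets lie in a bounded region of a finite-dimensional space. Finitely many of them therefore form an $\eta$-net in the Hausdorff distance.

Let $\mathcal D$ consist of the corresponding worlds, the one-object world and $K_{D,D}$. This choice depends only on $\eta$, $D$ and the state and action sets. The number and sizes of these worlds are thus bounded in terms of $q,\alpha,\eta$.

Let $w$ have error $\varepsilon\le1$ on $\mathcal D$. As in Appendix A.3, $|\Gamma(v)|\le12H\|v\|$, and $|\min_a g_w(s,a)|\le2\varepsilon n$ in every training world. Hence

$$\big|\min_a g_w(s,a)\big|\le(2\varepsilon+12H\eta)\,n$$

in every world and state. Applying (1) to an optimal policy and to a greedy policy gives parts (a) and (b). ∎
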